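\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newcommand{\ddiff}{\mathbf{d}}
\newcommand{\ima}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}

\title{A Four Moment Theorem for the free Brownian limit of symmetric L\'evy Processes on the Unitary Group, and its sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\begin{abstract}
Generalizing a theorem of Biane, Ulrich proved that the $d\times d$ blocks of the standard Brownian motion on $U(nd)$ converge to a free L\'evy process $\Psi$ on the dual group $U\langle n\rangle$. His proof deals first with the marginals, up to errors of order $1/d^2$, and then with several times. We ask how far this result can be improved among all symmetric L\'evy processes on $U(nd)$, without assuming invariance under conjugation or continuity of the paths.

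If the one-time block moments of degree at most four converge to those of $\Psi$ on a time interval $[0,t_0]$, we prove that the whole process converges to $\Psi$. In particular its increments become free. For every $n$ we construct Riemannian Brownian motions showing that four cannot be replaced by three. Finally, no symmetric L\'evy process on $U(N)$ reproduces the first four moments of the free unitary Brownian motion on $[0,1]$ with an error smaller than $cN^{-2}\log^{-8}(2N)$. The exponent $2$ of the standard model is thus optimal in this class.
\end{abstract}

\section{The results of Biane and Ulrich}

Throughout, $\tr$ is the normalized trace and $\|M\|$ is the operator norm. For a possibly random matrix we put $\|M\|_p=(\E\tr|M|^p)^{1/p}$. We fix $n\geq1$, write $N=nd$, and identify $M_n(\mathbb C)$ with the subalgebra $\D=M_n(\mathbb C)\otimes I_d$ of $M_N(\mathbb C)$.

\begin{defi}
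Let $A_1,\ldots,A_L$ be Hermitian $N\times N$ matrices and $B^1,\ldots,B^L$ independent real Brownian motions. The Brownian motion on $U(N)$ with coefficients $(A_\ell)$ is the solution of
$$\ddiff U_t=\ima\sum_\ell A_\ell U_t\,\ddiff B^\ell_t-\frac12\sum_\ell A_\ell^2U_t\,\ddiff t,\qquad U_0=I.$$
It is \emph{normalized} if $\sum A_\ell^2=I$. It is \emph{Riemannian} if the $A_\ell$ span the Hermitian matrices, in which case it is the Brownian motion of a right-invariant Riemannian metric. It is \emph{standard} if $\sum A_\ell B_1^\ell$ is a GUE matrix whose entries have variance $1/N$.
\end{defi}

\begin{defi}
A block moment of degree $k$ of a process on $U(nd)$ is a number
\begin{equation}\label{block}
\E\tr\big(E_1U_{t_1}^{\epsilon_1}\cdots E_kU_{t_k}^{\epsilon_k}\big),\qquad E_i\in\D,\quad\epsilon_i\in\{1,-1\}.
\end{equation}
It is a one-time block moment if $t_1=\cdots=t_k$.
\end{defi}

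When the $E_i$ are matrix units, these are the $*$-moments of the $n^2$ blocks, up to a factor $1/n$.

Biane \cite{Bia} proved that the standard Brownian motion converges to the free unitary Brownian motion, whose marginals we denote by $\nu_t$. The Main Theorem of Ulrich \cite{Ul} states that, as $d\to\infty$, every block moment of the standard Brownian motion on $U(nd)$ converges to
$$(\tr\otimes\phi)\big(E_1\Psi_{t_1}^{\epsilon_1}\cdots E_k\Psi_{t_k}^{\epsilon_k}\big).$$
Here $\Psi_t$ is a unitary $n\times n$ matrix over a tracial probability space $(\mathcal A,\phi)$, and its entries define a free L\'evy process on $U\langle n\rangle$. When all the block moments of a sequence of processes have these limits, we say that the sequence \emph{converges to $\Psi$}.

Other proofs and extensions, including models with jumps, were given in \cite{Lev,Kem,Ceb,CU}, and convergence in norm was obtained in \cite{CDK}. In these works the freeness of the increments comes from invariance under conjugation or from the explicit form of the noise. For Gaussian matrices with no invariance, Tropp \cite{Tro} and Bandeira, Boedihardjo and van Handel \cite{BBH} introduced parameters that control the crossings in Wick's formula. Theorem 2.10 of \cite{BBH} gives a sufficient condition for asymptotic freeness in terms of the covariance of the entries. We shall see that on the unitary group a necessary and sufficient condition can be read from the marginals.

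\section{Symmetric L\'evy processes and main results}

\begin{defi}
A L\'evy process on $U(N)$ is a stochastically continuous process with $U_0=I$ whose increments $U_tU_s^{-1}$ are independent and stationary. It is symmetric if $U_t$ and $U_t^{-1}$ have the same law for every $t$.
\end{defi}

All the Brownian motions of Definition 1 are symmetric. For a L\'evy process we set
\begin{gather*}
f_k(t)=\E\tr U_t^k,\qquad\delta_k(t)=f_k(t)-\int\zeta^k\,\ddiff\nu_t(\zeta),\\
\Delta=\max_{1\leq k,m\leq4}\big|\delta_k^{(m)}(0)\big|.
\end{gather*}
These functions are entire, because $t\mapsto\E U_t^{\otimes k}$ is a continuous semigroup of matrices. We recall that the first two moments of $\nu_t$ are $e^{-t/2}$ and $e^{-t}(1-t)$.

\begin{thm}[Four moments suffice]\label{four}
For each $d$, let $U^{(d)}$ be a symmetric L\'evy process on $U(nd)$. Assume that, for some $t_0>0$ and every $t\in[0,t_0]$, the one-time block moments of degree at most four of $U_t^{(d)}$ converge to those of $\Psi_t$. Then $U^{(d)}$ converges to $\Psi$.
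\end{thm}

For $n=1$ the assumption only says that $\delta_1,\ldots,\delta_4$ tend to zero pointwise on $[0,t_0]$.

\begin{thm}[Three moments do not]\label{three}
For every $n\geq1$ there are Riemannian Brownian motions $U^{(d)}$ on $U(nd)$ and a number $\gamma>0$ with the following properties. For every $t\geq0$, the one-time block moments of degree at most three converge to those of $\Psi_t$. However,
$$\lim_{d\to\infty}\delta_4(t)=\frac\gamma2t^4+O(t^5)\qquad\text{as }t\to0.$$
\end{thm}

\begin{thm}[Lower bound for the speed]\label{speed}
There is a constant $c>0$ such that, for every $N\geq1$ and every symmetric L\'evy process on $U(N)$,
$$\Delta\geq\frac c{N^2}\qquad\text{and}\qquad\max_{1\leq k\leq4}\ \sup_{0\leq t\leq1}|\delta_k(t)|\geq\frac c{N^2\log^8(2N)}.$$
\end{thm}

For the standard Brownian motion both left-hand sides are $O(N^{-2})$, by the genus expansion recalled below. Since $f_k$ is itself a block moment, Theorem \ref{speed} applies to the convergence to $\Psi$ for each $n$.

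Theorem \ref{four} is reminiscent of the fourth moment theorems for Wiener and Wigner chaos \cite{NP,KNPS}. But it has no analogue for additive Brownian motions on Hermitian matrices, even if all the moments are prescribed. Indeed, let $s_1,\ldots,s_L$ be anticommuting Hermitian unitaries, and let $P\geq0$ be a bounded matrix with asymptotically quarter-circular spectrum. The process $H_t=P\otimes L^{-1/2}\sum s_\ell B_t^\ell$ has semicircular marginals in the limit. Its increments are not free, since $\E\tr H_1^2(H_2-H_1)^2\to2$.

What helps on the unitary group is the ordering of the noise in time. It makes the fourth derivatives of $f_2,f_3,f_4$ three independent linear forms in three particular chord diagrams. One of these diagrams is a squared norm and controls all the crossings. Its crossing graph is the cycle of length four, and we exploit it by the Cauchy--Schwarz argument familiar from quasirandom graphs \cite{CGW}.

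\section{The marginals and the crossings}

\subsection{Notations}

We fix coefficients $(A_\ell)$ and put
$$\Sigma=\sum_\ell A_\ell^2,\qquad\Phi(M)=\sum_\ell A_\ell MA_\ell,\qquad X=\sum_\ell g_\ell A_\ell,$$
where the $g_\ell$ are independent standard Gaussian variables.

A \emph{word} is a finite sequence of letters in which each letter occurs at most twice. It is \emph{complete} if each letter occurs twice. It is \emph{decorated} if deterministic matrices have been inserted in it. A \emph{factor} of a word is a part made of consecutive terms.

To each letter $a$ we attach an independent copy $X_a$ of $X$. We denote by $[w]$ the product of matrices spelled by $w$, averaged over the letters that occur twice. For instance $[abca]=\Phi(X_bX_c)$. For a complete word we put $T(w)=\tr[w]$. This number is unchanged by a rotation of $w$ or a renaming of its letters. Accordingly we speak of \emph{cyclic factors}, and of the $2m$ \emph{gaps} between cyclically consecutive letters of a complete word with $m$ letters.

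Two letters \emph{cross} if they alternate, as in $abab$. A word is \emph{crossing} if two of its letters cross. For an undecorated complete word, let $T_0(w)$ be $0$ if $w$ is crossing and $1$ otherwise. In the standard case $T(w)=N^{-2g}$, where the genus $g$ vanishes exactly for noncrossing words \cite{MS}. Finally we set
$$x=\|[aba]\|_2,\qquad y=\|[abca]\|_2,\qquad z=\|\Sigma-I\|_2,\qquad\rho=\max(x,y,z).$$
Note that $x^2=T(abcbac)$ and $y^2=T(abcdbadc)$.

The first part of the next lemma is a variant of an inequality of Buchholz \cite{Buc}.

\begin{lm}\label{contr}
\begin{enumerate}
\item[(a)] Consider a product of constant matrices $P_i$ and of Hermitian matrix-valued functions $M(\omega_j)$. Each variable $\omega_j$ ranges over a finite measure space and occurs at least twice, possibly with different functions $M$. The norm of the integral of this product is at most $\prod\|P_i\|$ times the following factors: $\|\int M^2\|^{1/2}$ for the first and for the last occurrence of each variable, and $\sup\|M\|$ for every other occurrence.
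\item[(b)] Let $v$ be a factor of a decorated word $w$. Suppose that $w$ has $j$ occurrences of letters and the matrices $P_i$ outside $v$. Then
$$\|[w]\|_2\leq\|\Sigma\|^{j/2}\prod\|P_i\|\ \|[v]\|_2.$$
\end{enumerate}
\end{lm}

\begin{proof}
(a) Read the product from right to left. The rightmost occurrence of a variable acts as the operator $\xi\mapsto M(\cdot)\xi$ from $\mathbb C^N$ to $\mathbb C^N\otimes L^2$, whose norm is $\|\int M^2\|^{1/2}$. The intermediate occurrences are multiplication operators, and the leftmost one is the adjoint of an operator of the first kind. The integral is the composition of these operators and of the $P_i$, each tensored with an identity.

(b) Extend $v$ one term at a time, say on the left, and let $Y$ be the current value of the bracket. A constant matrix $P$ costs at most $\|P\|$. If a new letter $a$ is added, then $\|X_aY\|_2^2=\E\tr Y^*\Sigma Y\leq\|\Sigma\|\|Y\|_2^2$. If $a$ is already present, then $Y=\sum g_{a,\ell}Y_\ell$ with the $Y_\ell$ independent of $X_a$. The new bracket is $\sum A_\ell Y_\ell$, and
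$$\Big\|\sum A_\ell Y_\ell\Big\|_2^2\leq\|\Sigma\|\sum\|Y_\ell\|_2^2=\|\Sigma\|\|Y\|_2^2.\qedhere$$
\end{proof}

In particular, when $\Sigma=I$, a complete word decorated by contractions satisfies $|T(w)|\leq1$. By Wick's formula we then have $\|X\|_{2p}^{2p}\leq(2p-1)!!$.

\subsection{Expansion of the moments}

It\^o's formula gives $\E U_t^{\otimes k}=\exp(t\mathcal G_k)$, with
\begin{equation}\label{gen}
\mathcal G_k=-\frac12\sum_{i}\Sigma^{(i)}-\sum_{i<j}\sum_\ell A_\ell^{(i)}A_\ell^{(j)},
\end{equation}
where the exponents indicate the tensor factors. We call these $k$ factors the \emph{strands}. A strand carrying $U_t^{-1}$ is treated in the same way, with $\overline{U_t}$ followed by a transposition. Expanding the exponential we obtain, for a normalized Brownian motion,
\begin{equation}\label{exp}
\E\tr\big(E_1U_t^{\epsilon_1}\cdots E_kU_t^{\epsilon_k}\big)=e^{-kt/2}\sum_{m\geq0}\frac{t^m}{m!}\sum_{s}\prod_{j=1}^m\Big(-\prod_{i\in s_j}\epsilon_i\Big)\,T(w_s).
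\end{equation}
The inner sum runs over the sequences $s=(s_1,\ldots,s_m)$ of two-element subsets of $\{1,\ldots,k\}$. The word $w_s$ is $E_1v_1\cdots E_kv_k$, where $v_i$ lists the letters $j$ such that $i\in s_j$. They are listed in increasing order if $\epsilon_i=1$ and in decreasing order if $\epsilon_i=-1$.

By Lemma \ref{contr}, the series is dominated by $\prod\|E_i\|\exp(\binom k2|t|)$, uniformly in $N$ and in the coefficients. A block moment with several times has a similar dominated expansion: write each $U_{t_i}$ as a product of increments and expand each of the independent increments. Applying (\ref{exp}) to the standard Brownian motion, we see that the moments of $\nu_t$ are given by the same series with $T_0$ in place of $T$.

Now take all $E_i=I$ and all $\epsilon_i=1$. A \emph{cyclic descent} of a complete word $w$ on the letters $1,\ldots,m$ is a position $p$ modulo $2m$ such that $w_p\geq w_{p+1}$. There are always at least two. Let $S_{m,r}$ be the sum of $T(w)-T_0(w)$ over the complete words on $1,\ldots,m$ with $r$ cyclic descents. The following count is the classical one behind Worpitzky's identity \cite{Sta}.

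\begin{lm}\label{count}
For $m\geq1$ we have
$$\sum_s\big(T(w_s)-T_0(w_s)\big)=\frac k{2m}\sum_{r=2}^k\binom{2m+k-1-r}{2m-1}S_{m,r}.$$
\end{lm}

\begin{proof}
A sequence $s$ is the same thing as a complete word cut into $k$ strictly increasing, possibly empty, pieces. If $w$ has $j$ descents among the positions $p<2m$, there are $\binom{2m+k-1-j}{2m}$ such cuttings. If $w$ has $r$ cyclic descents, then $r$ of its $2m$ rotations have $j=r-1$ and the others have $j=r$. We average over rotations and use
$$r\binom{2m+k-r}{2m}+(2m-r)\binom{2m+k-1-r}{2m}=k\binom{2m+k-1-r}{2m-1}.\qedhere$$
\end{proof}

We say that a nonempty complete word is \emph{reduced} if it has no cyclic factor $aa$. Up to rotation and renaming, the table below lists the reduced words with at most three letters, and the reduced words with four letters that have no cyclic factor $aba$. Its last three columns count the words on $1,\ldots,m$ of each class according to their number $r$ of cyclic descents.
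\begin{equation}\label{table}
\begin{array}{l|c|ccc}
\text{class}&\text{pairings}&r=2&r=3&r=4\\\hline
abab&1&2&0&0\\
abcabc&1&3&0&3\\
abcbac&3&0&18&0\\
abcdabcd&1&4&0&16\\
abcdbacd&4&0&32&32\\
abcdbadc&2&0&8&32
\end{array}
\end{equation}

Let us check this table. With three letters we must pair the points of $\mathbb Z/6$ at distances $2$ or $3$, using three diameters (one way) or one diameter (three ways). With four letters we must pair the points of $\mathbb Z/8$ at distances $3$ or $4$. The pairs at distance $3$ form an $8$-cycle, and a perfect matching uses four diameters (one way), two diameters (four ways) or none (two ways).

For the descents, note that two opposite steps $ab$ and $ba$ always give one descent. A directed $3$-cycle has $1$ or $2$ descents, for three labellings each. A directed $4$-cycle has $1,2,3$ descents for $4,16,4$ labellings respectively.
\begin{itemize}
\item The words $abab$, $abcabc$ and $abcdabcd$ are doubled cycles.
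\item The word $abcbac$ consists of three pairs of opposite steps.
\item The word $abcdbadc$ consists of two pairs of opposite steps and a $4$-cycle.
\item In $abcdbacd$, let $j$ be the number of labels lying between those of $c$ and $d$. Then $r=3+j$ if $c<d$ and $r=5-j$ if $c>d$. In each case $j=0,1,2$ for $6,4,2$ labellings, so each of the values $r=3,4,5$ is taken $8$ times.
\end{itemize}
Multiplying by the number of pairings gives (\ref{table}).

\subsection{The first four moments}

In this subsection the constants in $O(\cdot)$ are universal.

\begin{lm}\label{key}
Every Brownian motion with $\|\Sigma\|\leq2$ satisfies $\rho^2=O(\Delta)$.
\end{lm}

\begin{proof}
Since $f_1(t)=\tr e^{-t\Sigma/2}$, we have $\tr(\Sigma-I)=-2\delta_1'(0)$ and $z^2=4(\delta_1''(0)+\delta_1'(0))$. Both are $O(\Delta)$. We put $\eta=\Delta+z\rho$.

\textbf{Short words.} A complete word $v$ with at most three letters satisfies
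\begin{equation}\label{short}
\|[v]-T_0(v)I\|_2=O(\rho).
\end{equation}
Indeed, if $v$ has a factor $aa$, deleting it changes $[v]$ by $O(z)$ in $\|\cdot\|_2$, by Lemma \ref{contr}(b), and we argue by recurrence. Otherwise $v$, if nonempty, is crossing and has a factor $aba$ or $abca$. Lemma \ref{contr}(b) then gives the bound directly.

It follows from (\ref{short}) that
\begin{equation}\label{insert}
\tr\big((\Sigma-I)[v]\big)=O(\eta).
\end{equation}
Hence, in a complete word with at most four letters, deleting a cyclic factor $aa$ changes $T-T_0$ by $O(\eta)$.

\textbf{Words with a factor $aba$.} Let $w=aba\,v$ be a reduced word with four letters. The word $v$ has length five and contains two letters twice. One of them has its occurrences at distance at most three, so $v$ has a factor of one of the forms $aba$ or $abca$, up to renaming. Thus $\|[v]\|_2=O(\rho)$ and
\begin{equation}\label{leaf}
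|T(w)|=|\E\tr(\Phi(X_b)[v])|=O(x\rho).
\end{equation}

\textbf{The linear system.} We compute the $m$th derivative of $e^{kt/2}f_k(t)$ at zero by expanding $(\mathcal G_k+k/2)^m$, for $k,m\leq4$. By (\ref{insert}), each term containing a factor $\Sigma-I$ is $O(\eta)$. The remaining terms add up to $(-1)^m\sum_sT(w_s)$. The left-hand side of Lemma \ref{count} is therefore $O(\eta)$ for $k,m\leq4$. As the system is triangular in $k$ and $r$,
$$S_{m,r}=O(\eta)\qquad\text{for }m,r\leq4.$$

We now use the table, deleting the factors $aa$ from the words that are not reduced. For $m=2$ we get $T(abab)=O(\eta)$. For $m=3$ we then get $T(abcabc)=O(\eta)$ and $x^2=O(\eta)$. For $m=4$, using also (\ref{leaf}), we find that up to errors $O(\eta+x\rho)$,
\begin{align*}
S_{4,2}&=4\,T(abcdabcd),\\
S_{4,3}&=32\,T(abcdbacd)+8y^2,\\
S_{4,4}&=16\,T(abcdabcd)+32\,T(abcdbacd)+32y^2.
\end{align*}
The combination $S_{4,4}-S_{4,3}-4S_{4,2}$ equals $24y^2$ up to the same errors, so $y^2=O(\eta+x\rho)$.

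If $\rho\leq\Delta^{1/2}$ there is nothing to prove. Otherwise $\eta=O(\Delta^{1/2}\rho)$ and $x=O(\Delta^{1/4}\rho^{1/2})$. Each of $x^2,y^2,z^2$ is then $O(\Delta^{1/4}\rho^{3/2})$, which gives $\rho=O(\Delta^{1/2})$.
\end{proof}

\section{Convergence of the process}

We prove Theorem \ref{four} in this section, omitting the exponent $(d)$.

\subsection{Reduction to Brownian motions}

We write a unitary matrix as $V=I-R+\ima Y$ with $R$ and $Y$ Hermitian. These two matrices commute, and
\begin{equation}\label{RY}
0\leq R\leq2,\qquad Y^2=2R-R^2,\qquad R^2=\frac32-2\operatorname{Re}V+\frac12\operatorname{Re}V^2.
\end{equation}
For a symmetric L\'evy process, $\E U_t=e^{tG}$ with $G$ Hermitian and $G\leq0$. Consequently
\begin{equation}\label{mean}
\|\E U_t-e^{-t/2}I\|_2^2=\delta_1(2t)-2e^{-t/2}\delta_1(t).
\end{equation}

\begin{lm}\label{lind}
Consider symmetric L\'evy processes for which $\delta_1$ and $\delta_2$ tend to zero pointwise on $[0,t_0]$. There are normalized Brownian motions $\widetilde U$ such that the difference between each block moment of $U$ and that of $\widetilde U$ tends to zero.
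\end{lm}

\begin{proof}
We use Lindeberg's replacement method. Let $V=U_h=I-R+\ima Y$, so that $\E Y=0$. By (\ref{RY}) and (\ref{mean}), we may let $h=h_d$ tend to zero so slowly that
$$\|\E R-\tfrac h2I\|_1=O(h^2),\qquad\E\tr R^2=O(h^2).$$
Write $\E\,Y\otimes Y=h\sum_{\ell\geq1}A'_\ell\otimes A'_\ell$ with $A_\ell'$ Hermitian. The matrix $\Sigma'=\sum A_\ell'^2$ satisfies $\|\Sigma'-I\|_1=O(h)$.

Put $F=\max(\Sigma',1)^{-1/2}$ and $A_\ell=FA'_\ell F$. Then $\sum_{\ell\geq1}A_\ell^2\leq F\Sigma'F\leq I$, and
$$\sum_{\ell\geq1}\|A_\ell-A_\ell'\|_2^2\leq4\tr\big(\Sigma'(I-F)^2\big)\leq4\|\Sigma'-I\|_1=O(h).$$
We add the coefficient $A_0=(I-\sum_{\ell\geq1}A_\ell^2)^{1/2}$, for which $\|A_0\|_2^2=O(h^{1/2})$. Let $\widetilde U$ be the resulting normalized Brownian motion.

Let $W_1,\ldots,W_k$ be contractions. We expand $\E\tr(W_1V^{\epsilon_1}\cdots W_kV^{\epsilon_k})$ using $V^{\epsilon}=I-R+\ima\epsilon Y$. Give weight $1$ to $Y$ and weight $2$ to $R$. By H\"older's inequality, each term of total weight at least three is bounded by a constant times
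$$\E\tr R^{3/2}\leq(\E\tr R)^{1/2}(\E\tr R^2)^{1/2}=O(h^{3/2}).$$
In the terms with two factors $Y$, replacing $(A'_\ell)$ by $(A_\ell)_{\ell\geq0}$ costs $O(h^{5/4})$, by the Cauchy--Schwarz inequality. Comparing with (\ref{exp}), we obtain
$$\E\tr(W_1U_h^{\epsilon_1}\cdots W_kU_h^{\epsilon_k})-\E\tr(W_1\widetilde U_h^{\epsilon_1}\cdots W_k\widetilde U_h^{\epsilon_k})=O(h^{5/4}),$$
uniformly in the $W_i$.

In a block moment whose times are multiples of $h$, we replace the increments of length $h$ of $U$ by those of $\widetilde U$, one at a time and conditionally on the others. There are $O(1/h)$ replacements, so the total error is $O(h^{1/4})$. Rounding arbitrary times to multiples of $h$ costs $O(h^{1/2})$. Indeed, for $s\leq h$ both processes satisfy $\|U_s-I\|_2^2=2-2f_1(s)\leq2-2f_1(h)=O(h)$.
\end{proof}

From now on in this section, the processes are normalized Brownian motions.

\subsection{Two neighbouring letters that cross}

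For a deterministic matrix $E$ we put $y(E)=\|\Phi(E^*X_1X_2E)\|_2$, so that $y(I)=y$.

\begin{lm}\label{cross}
Let $w$ be a complete word with $m$ letters, decorated by contractions. If $w$ has a cyclic factor $aEb$ in which $a$ and $b$ cross, then $|T(w)|\leq K_m\,y(E)^{1/2}$, where $K_m$ depends only on $m$.
\end{lm}

\begin{proof}
After a rotation,
$$T(w)=\E\tr(X_aEX_bQ_1X_aQ_2X_bQ_3)=\E\tr\big(\Phi(EX_bQ_1)\,Q_2X_bQ_3\big),$$
where $(Q_1,Q_2,Q_3)$ is independent of $(X_a,X_b)$. Hence $|T(w)|\leq\|\Phi(EX_bQ_1)\|_2\|Q_2X_bQ_3\|_2$. With two fresh copies $X_1,X_2$ of $X$,
\begin{align*}
\|\Phi(EX_bQ_1)\|_2^2&=\E\tr\big(X_1Q_1^*X_bE^*X_1X_2EX_bQ_1X_2\big)\\
&=\E\tr\big(\Phi(E^*X_1X_2E)\,Q_1X_2X_1Q_1^*\big)\\
&\leq y(E)\,\|Q_1X_2X_1Q_1^*\|_2.
\end{align*}
The remaining norms are bounded in terms of $m$, by H\"older's inequality and the bounds on $\|X\|_{2p}$.
\end{proof}

We now decorate words by fixed elements of $\D$. For such a word, $T_0(w)$ is zero if $w$ is crossing. Otherwise it is computed by repeatedly replacing a cyclic factor $aEa$ by the scalar $\tr E$. We call $w$ \emph{negligible} if $T(w)\to0$ as $d\to\infty$.

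\begin{lm}\label{crit}
Assume that, for every $E\in\D$,
$$\text{\rm(i)}\quad\|\Phi(E)-\tr(E)I\|_2\to0,\qquad\qquad\text{\rm(ii)}\quad y(E)\to0.$$
Then $T(w)\to T_0(w)$ for every complete decorated word, and $U$ converges to $\Psi$.
\end{lm}

\begin{proof}
By (i) and Lemma \ref{contr}(b), a cyclic factor $aEa$ may be replaced by $\tr E$ with an error tending to zero. By recurrence we may thus assume that the underlying word is reduced. Choose a letter $a$ whose two occurrences bound a shortest arc, and let $b$ be the first letter inside this arc. By minimality the other occurrence of $b$ is outside the arc, so $a$ and $b$ cross. By (ii) and Lemma \ref{cross}, $w$ is negligible.

The dominated expansions of Section 3.2 now show that each block moment has a limit, which is the same for all sequences satisfying (i) and (ii). The standard Brownian motion is such a sequence, since it has $\Phi(M)=\tr(M)I$ and $y(E)=O(1/N)$. By Ulrich's theorem the common limit is $\Psi$.
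\end{proof}

The same argument without decorations gives a criterion of independent interest. Let $X$ be a centered Hermitian Gaussian matrix with $\E X^2=I$. Its independent copies converge to a free semicircular family if and only if the single moment $y^2=\E\tr(X_1X_2X_3X_4X_2X_1X_4X_3)$ tends to zero.

\subsection{Recurrence}

We assume the hypothesis of Theorem \ref{four} and verify (i) and (ii). By Vitali's theorem, the Taylor coefficients of (\ref{exp}) converge for $k\leq4$. Their limits are the same as for the standard Brownian motion, that is, they are given by $T_0$. In particular $\Delta\to0$, so $y\to0$ by Lemma \ref{key}.

Let $\tr E=0$. For $k=m=2$ and $\epsilon=(1,-1)$, the only word is $E^*abEba$. Thus $\|\Phi(E)\|_2^2\to0$, which proves (i). It follows that $T(w)\to T_0(w)$ for all noncrossing words. So, for $k\leq4$ and every $m$,
\begin{equation}\label{rel}
\text{the sum of the crossing terms of order $m$ in (\ref{exp}) tends to zero.}
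\end{equation}

Let $\mathcal W_m$ be the set of complete crossing words with $m$ letters that are decorated in at most four gaps. It contains the crossing words of (\ref{exp}) for $k=4$. Call a gap \emph{critical} if the two letters bordering it cross. Since $y\to0$, Lemma \ref{cross} shows that a word with an undecorated critical gap is negligible. We treat $m=2,3,4$ in turn. By (i), a word of $\mathcal W_m$ that is not reduced is negligible as soon as all the words of $\mathcal W_{m-1}$ are.

\textbf{Two letters.} The four gaps of $abab$ are critical. In (\ref{rel}) with $k=4$, the only terms that are not known to be negligible have one letter on each strand. There are two of them, both equal to $\pm T(E_1aE_2bE_3aE_4b)$ with the same sign. Hence all the words of $\mathcal W_2$ are negligible.

\textbf{Three letters.} The word $abcabc$ has six critical gaps, so it is negligible in $\mathcal W_3$. The word $abcbac$ has four, and we only have to consider
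$$w=E_1\,ab\,E_2\,c\,E_3\,ba\,E_4\,c.$$
In (\ref{rel}), the terms that remain have strands $(ab,c,ba,c)$ or $(c,ab,c,ba)$. The first form requires $\epsilon_1=-\epsilon_3$, and the second requires $\epsilon_2=-\epsilon_4$. We choose $\epsilon=(1,1,-1,1)$. Then only the first form occurs, three times and with the same sign. Hence $w$ is negligible, and so are all the words of $\mathcal W_3$.

\textbf{Four letters.} The number $\|\Phi(EX_bE')\|_2^2$ is the value of a word of $\mathcal W_3$, so it tends to zero for $E,E'\in\D$. By Lemma \ref{contr}(b), every word with a cyclic factor $aEbE'a$ is negligible. The words $abcdabcd$ and $abcdbacd$ have eight and six critical gaps respectively. The word $abcdbadc$ has four, and the only case left is
$$w=E_1\,ab\,E_2\,cd\,E_3\,ba\,E_4\,dc.$$
For $\epsilon=(1,1,-1,-1)$ this word occurs six times in (\ref{rel}), with the sign $+$. Hence it is negligible. With $E_1=E_3=E^*$ and $E_2=E_4=E$ we have $T(w)=y(E)^2$, which proves (ii).

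Together with Lemmas \ref{lind} and \ref{crit}, this completes the proof of Theorem \ref{four}.\qed

\section{An example with three correct moments}

\subsection{Brownian motions attached to a kernel}

A \emph{kernel} is a symmetric function $q$ with values in $[-1,1]$ on the square of a finite probability space. For a graph $\Gamma$ on $\{1,\ldots,m\}$ we put
$$\tau(\Gamma,q)=\E\prod_{\{i,j\}\in\Gamma}q(\omega_i,\omega_j),$$
where the $\omega_i$ are independent samples. We write $\Gamma(w)$ for the graph on the letters of $w$ in which crossing letters are adjacent. The construction below is Speicher's model with random commutation signs \cite{Sp1,Sp2}.

\begin{lm}\label{model}
Let $q_1,\ldots,q_J$ be kernels and $(p_1,\ldots,p_J)$ a probability vector. For each $L$ there are Hermitian unitary matrices $u_1,\ldots,u_L$, orthonormal for $\tr$, such that the coefficients $A_\ell=u_\ell/\sqrt L$ satisfy
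$$T(w)\longrightarrow\sum_jp_j\,\tau(\Gamma(w),q_j)\qquad\text{as }L\to\infty,$$
for every complete word $w$.
\end{lm}

\begin{proof}
Consider first one kernel $q$. Take independent samples $\omega_1,\ldots,\omega_L$ and, given these, independent signs $\sigma_{\ell\ell'}$ with means $q(\omega_\ell,\omega_{\ell'})$ for $\ell<\ell'$. Define $u_{\ell'}$ on $(\mathbb C^2)^{\otimes L}$ as a tensor product. Its factor $\ell$ is $\mathrm{diag}(1,\sigma_{\ell\ell'})$ for $\ell<\ell'$, the flip of the two basis vectors for $\ell=\ell'$, and the identity for $\ell>\ell'$. These matrices are orthonormal, and $u_\ell u_{\ell'}=\sigma_{\ell\ell'}u_{\ell'}u_\ell$.

The number $T(w)$ is an average over the assignments of indices to the letters. When the indices are distinct, the term is the product of the signs along the edges of $\Gamma(w)$. Thus $T(w)$ has mean $\tau(\Gamma(w),q)+O(1/L)$ and variance $O(1/L)$. A diagonal argument gives deterministic choices of signs for which all the $T(w)$ converge. For several kernels we take direct sums, with multiplicities whose proportions tend to the $p_j$.
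\end{proof}

We call a kernel \emph{admissible} if it has two properties: $\E\,q(\omega,\cdot)=0$ at every point, and the space splits into three classes inside each of which $q$ vanishes. Then $\tau(\Gamma,q)=0$ whenever $\Gamma$ has a vertex of degree one or is not $3$-colourable.

Let us see which graphs occur in (\ref{exp}) when all $\epsilon_i=1$. We write $\mathsf K_m$ for the complete graph and $\mathsf C_m$ for the cycle.

\textbf{Two strands.} The graph is $\mathsf K_m$. For $m\geq2$, only $\mathsf K_3$ can contribute.

\textbf{Three strands.} Encode the subsets $\{1,2\},\{2,3\},\{3,1\}$ by $0,1,2\in\mathbb Z/3$. Two letters $i<j$ of $w_s$ fail to cross exactly when $s_j=s_i+1$. Hence $\Gamma(w_s)$ has no independent set of size three. If it is $3$-colourable, then $m\leq6$. If it has an isolated vertex, the other vertices form a complete graph. So, among the crossing words, those with an isolated vertex contribute only a multiple of $\tau(\mathsf K_3,q)$.

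For $3\leq m\leq6$, let $F_m(q)$ be the sum of $\tau(\Gamma(w_s),q)$ over the $s\in(\mathbb Z/3)^m$ for which $\Gamma(w_s)$ has minimal degree at least two. Lemma \ref{count} and the table (\ref{table}) give
$$F_3(q)=9\,\tau(\mathsf K_3,q),\qquad F_4(q)=3\,\tau(\mathsf C_4,q)+12\,\tau(\mathsf K_4^-,q),$$
where $\mathsf K_4^-=\Gamma(abcdbacd)$ is $\mathsf K_4$ with one edge removed. We have shown that the first three moments have the limits of Biane at all times, provided that
\begin{equation}\label{cancel}
\sum_jp_jF_m(q_j)=0\qquad\text{for }m=3,4,5,6.
\end{equation}

\subsection{Solving the four equations}

\begin{lm}\label{signs}
Each of $F_3,F_4,F_5,F_6$ takes both signs on admissible kernels.
\end{lm}

\begin{proof}
Let $\xi$ equal $1$ with probability $1/11$ and $-1/10$ otherwise. Its moments satisfy $\mu_1=0$, $\mu_2=1/10$, $\mu_3=9/100$, and $\mu_j>0$ for $j\geq2$. Let $i$ be uniform on three colours and independent of $\xi$. For $|\lambda|\leq1$ the kernel
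$$q_\lambda\big((i,\xi),(i',\xi')\big)=\lambda\,\xi\xi'\,\mathbf 1_{i\neq i'}$$
is admissible. If $\Gamma$ has $m$ vertices, $e$ edges and $\chi$ proper $3$-colourings, then
$$\tau(\Gamma,q_\lambda)=\lambda^e\,3^{-m}\chi\prod_v\mu_{\deg v}.$$

\textbf{The case $m=3$.} The number $F_3(q_\lambda)$ has the sign of $\lambda$.

\textbf{The case $m=4$.} We have $\chi=18$ for $\mathsf C_4$ and $\chi=6$ for $\mathsf K_4^-$. Therefore
$$F_4(q_\lambda)=3^{-4}\lambda^4\mu_2^2\,(54\mu_2^2+72\lambda\mu_3^2).$$
This is positive for $\lambda=1$. It is negative for $\lambda=-1$, because $0.54<0.5832$.

\textbf{The case $m=5$.} A graph in the sum has at least five edges, with equality only for $\mathsf C_5$. This graph occurs, for $s=(0,1,2,0,1)$. So $F_5(q_\lambda)$ is equivalent to a positive multiple of $\lambda^5$ as $\lambda\to0$.

\textbf{The case $m=6$.} Let $q'_\lambda$ be defined as $q_\lambda$, with $\xi$ replaced by a symmetric variable taking the values $\pm\mu_2^{1/2}$. Its moments satisfy $0\leq\mu'_j\leq\mu_j$ for $j\geq2$, with $\mu_2'=\mu_2$ and $\mu_3'=0$. Give mass $1/2$ to each of the two spaces. Let $q$ be $q_\lambda$ on the first, $q'_{-\lambda}$ on the second, and zero between them. This kernel is admissible, and $\tau(\mathsf K_3,q)=0$.

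A graph in the sum has at least six edges. If it has six, it consists of two disjoint triangles, because $\mathsf C_6$ has an independent set of size three. Its contribution is then zero. If it has seven edges, it is connected and contributes
$$\lambda^7\,6^{-6}\chi\,\Big(\prod_v\mu_{\deg v}-\prod_v\mu'_{\deg v}\Big).$$
The coefficient of $\lambda^7$ here is nonnegative. It is positive for two triangles joined by an edge, and this graph occurs for $s=(0,0,1,0,1,1)$. So $F_6(q)$ is equivalent to a positive multiple of $\lambda^7$ as $\lambda\to0$.
\end{proof}

\begin{lm}\label{mix}
There are admissible kernels $q_j$ and a probability vector $(p_j)$ which satisfy (\ref{cancel}) and for which $\gamma=\sum_jp_j\tau(\mathsf C_4,q_j)$ is positive.
\end{lm}

\begin{proof}
Let $v(q)=(F_3(q),\ldots,F_6(q))$. We claim that $0$ is an interior point of the convex hull of these vectors. Otherwise there are numbers $c_m$, not all zero, such that $\sum c_mF_m(q)\geq0$ for all admissible $q$. Multiply the probability measure of a kernel by $\theta\in(0,1)$, and add a point of mass $1-\theta$ at which the kernel vanishes. This preserves admissibility and multiplies $F_m$ by $\theta^m$. Letting $\theta\to0$, we get $c_mF_m(q)\geq0$ for all $q$, where $m$ is the first index with $c_m\neq0$. This contradicts Lemma \ref{signs}.

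Let $q_*$ be the kernel $q_\lambda$ with $\lambda=1$, so that $\tau(\mathsf C_4,q_*)>0$. A small negative multiple of $v(q_*)$ lies in the convex hull. We can therefore solve (\ref{cancel}) with a positive weight on $q_*$. Finally $\tau(\mathsf C_4,q)$ is the mean of a square, so it is nonnegative for every kernel.
\end{proof}

\subsection{Proof of Theorem \ref{three}}

Let $U^{[L]}$ be the normalized Brownian motions given by Lemmas \ref{model} and \ref{mix}. As $L\to\infty$, the functions $\delta_1,\delta_2,\delta_3$ tend to zero. In the limit we have $S_{m,r}=0$ for $m\leq3$. By (\ref{table}) and (\ref{cancel}), we also have $S_{4,2}=S_{4,3}=0$ and $S_{4,4}=24\gamma$. Lemma \ref{count} then gives
$$\lim_{L\to\infty}\delta_4(t)=\frac{t^4}{4!}\cdot\frac48\cdot24\gamma+O(t^5)=\frac\gamma2t^4+O(t^5).$$
Moreover $e^{t/2}\tr U^{[L]}_t$ is a martingale, and $\sum_\ell|\tr(A_\ell U^{[L]}_t)|^2\leq1/L$ by Bessel's inequality. Hence $\tr U_t^{[L]}\to e^{-t/2}$ in $L^2$.

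It remains to pass to the blocks. Fix $L$, and let $N_L$ be the size of $U^{[L]}$. Embed $U(N_L)$ in $U(nd)$ by taking $\lfloor nd/N_L\rfloor$ diagonal copies and completing with an identity block. By Voiculescu's theorem on conjugation by a Haar unitary matrix (see \cite{MS}), we can conjugate this embedding by deterministic unitaries so that $M_{N_L}(\mathbb C)$ becomes free from $\D$ as $d\to\infty$.

If $V$ is a unitary element free from $\D$ and $k\leq3$, then $\tr(E_1V^{\epsilon_1}\cdots E_kV^{\epsilon_k})$ is a polynomial in the traces of the powers of $V$. This polynomial depends only on the $E_i$ and the $\epsilon_i$. Each of its monomials has the form $\prod\tr V^{j}$ with $\sum|j|\leq3$, so at most one factor has $|j|\geq2$. By multilinearity, the convergence to this polynomial as $d\to\infty$ is uniform in $V\in U(N_L)$.

We take $V=U_t^{[L]}$, take expectations and let $L\to\infty$. Since $\tr U_t^{[L]}$ concentrates, the limit is the polynomial evaluated at the moments of $\nu_t$. This is also the limit for the standard Brownian motion, which is invariant under conjugation and hence asymptotically free from $\D$. It is therefore the corresponding moment of $\Psi_t$. We now let $L=L(d)$ tend to infinity slowly enough.

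Finally, we adjoin to the coefficients those of the standard Brownian motion, multiplied by a small number $\theta_d>0$. This makes the process Riemannian. In a fixed dimension the moments depend continuously on the coefficients, locally uniformly in time. So we may choose $\theta_d$ such that the one-time moments of degree at most four, with contractions $E_i$, change by at most $1/d$ on $[0,d]$. This proves Theorem \ref{three}.\qed

\section{The speed of convergence}

We prove Theorem \ref{speed}. All the constants in this section are universal.

\subsection{Brownian motions}

Suppose first that $U$ is a Brownian motion with $\|\Sigma\|\leq2$. The Hermitian matrices form a real space of dimension $N^2$, so we may assume that there are at most $N^2$ coefficients. Then
\begin{align*}
y^2&\geq\E|\tr\Phi(X_1X_2)|^2=\sum_{\ell,\ell'}|\tr(\Sigma A_\ell A_{\ell'})|^2\\
&\geq\sum_\ell|\tr(\Sigma A_\ell^2)|^2\geq\frac{(\tr\Sigma^2)^2}{N^2}.
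\end{align*}
Either $z\geq1/2$ or $\tr\Sigma^2\geq1/4$. In both cases $\rho^2\geq1/(16N^2)$, and Lemma \ref{key} gives
\begin{equation}\label{bm}
\Delta\geq c_1N^{-2}.
\end{equation}

\subsection{Processes with jumps}

The generator of the semigroup $\E U_t^{\otimes k}$ is the limit, as $h\to0$, of
\begin{equation}\label{cp}
\int(V^{\otimes k}-I)\,\Pi(\ddiff V),\qquad\Pi=h^{-1}\,\mathrm{Law}(U_h).
\end{equation}
The number $\Delta$ depends continuously on these generators for $k\leq4$. It is thus enough to prove the first inequality of Theorem \ref{speed} for a compound Poisson process whose jump measure $\Pi$ is finite and invariant under inversion. We may assume that $\Delta\leq1/(8N^2)$.

With the notation (\ref{RY}) we have $G=-\int R\,\ddiff\Pi$. Moreover
$$\tr(G+\tfrac12I)^2=\delta_1''(0)+\delta_1'(0)\leq2\Delta.$$
Hence $\|G+\frac12I\|^2\leq2N\Delta\leq1/4$, and $\|G\|\leq1$. The last identity in (\ref{RY}) gives
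\begin{equation}\label{jump}
\int\tr R^2\,\ddiff\Pi=-2\delta_1'(0)+\tfrac12\delta_2'(0)=O(\Delta).
\end{equation}

Let $\widetilde U$ be the Brownian motion whose coefficients satisfy $\sum A_\ell\otimes A_\ell=\int Y\otimes Y\,\ddiff\Pi$. It has $\Sigma=\int Y^2\,\ddiff\Pi\leq-2G\leq2$. Expand (\ref{cp}) in $R$ and $Y$, and use $R=\frac12Y^2+\frac12R^2$ in the terms that consist of a single $R$. The terms with an odd number of factors $Y$ vanish by symmetry. We obtain the generator (\ref{gen}) of $\widetilde U$ and a bounded number of \emph{heavy} terms. A heavy term is a bounded multiple of $\int M_1\otimes\cdots\otimes M_k\,\ddiff\Pi$, where each $M_i$ is one of $I,Y,R,R^2$. With the respective weights $\kappa_i=0,1,2,4$, its total weight $\kappa$ lies between $4$ and $8$.

We claim that, for $k,m\leq4$, every term of $f_k^{(m)}(0)$ containing a heavy factor is $O(\Delta)$. Fix the variable $V$ of this factor and integrate over the other $m-1$ variables. The result is a multilinear form $\Lambda$, evaluated at the matrices $M_i$ of positive weight.

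A variable that occurs once gives a constant matrix of bounded norm. For the other variables, note that $Y^2\leq2R$, $R^2\leq2R$ and $\|\int R\,\ddiff\Pi\|\leq1$. So Lemma \ref{contr}(a) and the cyclicity of the trace show that, for arbitrary arguments and for each $i$,
$$|\Lambda|=O\Big(\|M_i\|_1\prod_{j\neq i}\|M_j\|\Big).$$
We apply multilinear complex interpolation for Schatten norms \cite[Theorem 4.4.1]{BL}, as is done for similar traces in \cite{BvH}. It gives $|\Lambda|=O(\prod\|M_i\|_{r_i})$ whenever $\sum1/r_i=1$. We take $r_i=\kappa/\kappa_i$. Since $|M_i|\leq\sqrt2R^{\kappa_i/2}$ and these matrices commute,
$$|\Lambda|=O(\tr R^{\kappa/2})=O(\tr R^2).$$
Integrating over $V$ and using (\ref{jump}) proves the claim.

The number $\widetilde\Delta$ attached to $\widetilde U$ is therefore $O(\Delta)$. By (\ref{bm}) we get $\Delta\geq c_2N^{-2}$, which is the first inequality of Theorem \ref{speed}.

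\subsection{The uniform error}

Let $U$ be any symmetric L\'evy process, and let $\delta=\max_{k\leq4}\sup_{[0,1]}|\delta_k|$. We may assume that $\delta\leq1/(300N^2)$. By (\ref{mean}) at $t=1/2$,
$$\|e^{G/2}-e^{-1/4}I\|\leq(3N\delta)^{1/2}\leq1/10,$$
so $\|G\|\leq1$. The measures $\Pi$ in (\ref{cp}) then satisfy $\|\int R\,\ddiff\Pi\|\leq1$. Expand (\ref{cp}) in $R$ and $Y$, apply Lemma \ref{contr}(a) and let $h\to0$. This gives $|f_k^{(m)}(0)|\leq K^m$ for $k\leq4$ and all $m$, with $K$ universal. The moments of $\nu_t$ satisfy a bound of the same form, by (\ref{exp}).

Thus $\delta_k$ differs on $[0,1]$ from its Taylor polynomial of degree $M\geq4$ by $O(e^{-2M})$. Markov's inequality states that $\sup|P'|\leq2M^2\sup|P|$ on $[0,1]$, for every polynomial $P$ of degree at most $M$. Applying it up to four times, we obtain
$$c_2N^{-2}\leq\Delta\leq16M^8\delta+O(e^{-M}).$$
We choose $M=\lceil K'\log(2N)\rceil$ with $K'$ so large that the last term is at most $c_2/(2N^2)$. The second inequality of Theorem \ref{speed} follows.\qed

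\section{Conclusion}

Among symmetric L\'evy processes on $U(nd)$, convergence to Ulrich's process on $U\langle n\rangle$ is decided by the one-time moments of degree at most four, and this degree is the smallest possible. Within the same class, no choice of metric or of jumps improves the exponent in the rate $1/d^2$ for these moments.

Two questions remain open. The proof of Theorem \ref{four} uses symmetry only through the fact that $\E U_t$ is Hermitian, and we do not know whether an arbitrary drift can be allowed, even when all the moments of the marginals converge. We also do not know whether the logarithm in Theorem \ref{speed} can be removed.

\end{document}
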